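# The Limits of Gaussian Priors in Bayesian Detection of Image Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A star-shaped region in a noisy image is often given a prior by modelling its radial function as a Gaussian process. Li and Ghosal showed that this is nearly minimax for Hölder boundaries. For regular noise families, we prove a lower bound that holds for every Gaussian prior on the radial function. With $n$ pixels and $\epsilon\ge (\log n)/n$, the boundaries at which the posterior has error $\epsilon$ lie within $O(\epsilon)$ of one affine space of dimension $O(n\epsilon)$. In the plane, it follows that no such prior contracts faster than $n^{-2/3}$ uniformly over the rotations of a boundary with a corner. No mixture of stationary Gaussian priors does so even at the boundary itself. The exponent $2/3$ is attained for continuous piecewise $C^2$ radial functions. In dimension $d$, the sharp exponent at a convex polytope is $2/(d+1)$ for mixtures of isotropic Gaussian priors with nonincreasing spectrum. In contrast, if the randomly rescaled squared exponential periodic process is placed on the two coordinates of a closed curve, the posterior contracts at rate $(\log n)^5/n$ at polygons and adapts to piecewise smoothness.

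## 1. Introduction

The problem of boundary detection is to recover a region $\Gamma$ from pixel locations $X_i$ and intensities $Y_i$, $i=1,\dots,n$. The density of $Y_i$ is $f(\cdot;\xi)$ if $X_i\in\Gamma$ and $f(\cdot;\rho)$ otherwise, and the error is the volume of the symmetric difference. Li and Ghosal [14] describe a star-shaped region by its radial function and give this function a Gaussian process or random series prior. In the plane, their randomly rescaled squared exponential periodic (SEP) process attains the minimax rate $n^{-\alpha/(\alpha+1)}$ of [17] for $\alpha$-smooth boundaries. It does so up to a logarithmic factor and without knowledge of $\alpha$.

One of the test images in [14] is a triangle. Its radial function is only Lipschitz, so the theory guarantees about $n^{-1/2}$, whereas polytopes can be estimated at rate $(\log n)/n$ [5]. Syring and Martin [19] found in simulations that free-knot splines follow this triangle more closely, but their theory also assumes global smoothness. Kim and Ohn [12] recently obtained nearly minimax rates for piecewise smooth boundaries, using neural networks tuned to the smoothness. These results leave open how much could be gained by a better analysis of the Gaussian prior, a better kernel or a better hyperprior.

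Lower bounds for particular Gaussian priors are available in several models [1, 6, 7]. Bounds valid for all Gaussian priors were proved by Agapiou and Wang [2] and by Giordano, Ray and Schmidt-Hieber [10], and these are the closest results to ours. Both papers work in Gaussian white noise, where the posterior is Gaussian and its mean is a linear estimator. That argument is not available for boundaries. The likelihood is discontinuous in the radial function, the posterior has no closed form, and the loss is a truncated $L_1$ distance with nonconvex balls.

We make three contributions. The first is a lower bound for all Gaussian priors on the radial function and all classes of boundaries that stay away from the reference point and the frame (Theorems 3.1 and 3.2). It says that a Gaussian prior cannot beat the best balance between linear approximation error and dimension divided by $n$. We know of no earlier bound of this kind without conjugacy. The proof splits the process into a finite-dimensional part and an independent part that is too small for the data to move.

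The second contribution is the exact exponent at singular boundaries. For a convex polygon it is $2/3$. The lower bound holds over the rotations of the polygon for arbitrary Gaussian priors, and at the polygon itself for arbitrary mixtures of stationary ones (Theorem 3.5). The SEP prior attains this exponent (Theorem 3.9). Thus the guarantee of [14] for the triangle improves from exponent $1/2$ to $2/3$, and no change of stationary kernel or hyperprior improves it further. For convex polytopes in dimension $d$ and isotropic mixtures with nonincreasing spectrum, the exponent is $2/(d+1)$ (Theorems 3.8 and 3.9). This is the minimax exponent for the class of all convex bodies [5].

The third contribution shows that the obstruction comes from the radial parametrization. Two independent SEP processes, used as the coordinates of a closed curve, give a nearly parametric rate at polygons and nearly minimax adaptive rates at piecewise smooth boundaries (Theorem 3.10).

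Section 2 fixes the model, and Section 3 states the results. Section 4 gives the properties of Gaussian processes on which they rest. Proofs are in Section 5, and Section 6 contains the required approximation theory.

## 2. Model and Notations

Let $T=[-1/2,1/2]^d$ with $d\ge2$, and let $\lambda$ be Lebesgue measure on $T$. The $X_i$ are independent. As in [14], they are either uniform on $T$ or uniform on the $n$ cells of a regular grid, one in each cell. In both cases $\sum_i \mathrm P(X_i\in A)=n\lambda(A)$.

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. A measurable function $\gamma:\mathbb S^{d-1}\to\mathbb R$ defines the region $\Gamma=\{r\omega:0\le r\le\gamma(\omega)\}\cap T$, and we write $\lambda(\gamma,\gamma')=\lambda(\Gamma\triangle\Gamma')$. We fix $r_0\in(0,1/4)$ and take true radial functions from
$$\mathcal G=\{\gamma_0:\ r_0\le\gamma_0\le 1/2-r_0\}.$$
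Prior draws are unrestricted. When $d=2$ we regard $\gamma$ as a $2\pi$-periodic function of the angle.

Put
$$D(g)=\int(1-e^{-|g|})\,d\sigma,\qquad \operatorname{dist}(\gamma_0,V)=\inf_{v\in V}D(\gamma_0-v).$$
The functional $D$ is subadditive, and $D(g)\le\int\min(|g|,1)\,d\sigma\le2D(g)$. For $\gamma_0\in\mathcal G$ and any $\gamma$,
$$c_1D(\gamma-\gamma_0)\le\lambda(\gamma,\gamma_0)\le C_1D(\gamma-\gamma_0).\tag{2.1}$$
Indeed, on each ray the symmetric difference has length at most $\min(|\gamma-\gamma_0|,\sqrt d)$. It contains an interval of length $\min(|\gamma-\gamma_0|,r_0/2)$ at distance at least $r_0/2$ from the origin. The upper bound does not need $\gamma_0\in\mathcal G$.

A *Gaussian prior* is the law of
$$\gamma(\omega)=\mu(\omega)+Z(\psi(\omega)),\qquad Z(y)=\sum_k Z_ky_k,\tag{2.2}$$
where $\mu:\mathbb S^{d-1}\to\mathbb R$ and $\psi:\mathbb S^{d-1}\to\ell_2$ are measurable and the $Z_k$ are independent standard normal. This includes every Gaussian measure on $C(\mathbb S^{d-1})$ or $L_1(\sigma)$. Priors on the region may depend on $n$.

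The intensity parameters lie in $\Theta^*\subset\Theta\times\Theta$, where $\Theta\subset\mathbb R^p$. Their true value $(\xi_0,\rho_0)\in\Theta^*$ is fixed. They have a fixed prior $\Pi_0$ on $\Theta^*$, independent of the region. Let $K(\phi,\phi')$ and $K_2(\phi,\phi')$ be the first two moments of $\log\{f(\cdot;\phi)/f(\cdot;\phi')\}$ under $f(\cdot;\phi)$, and let $h(\phi,\phi')$ be the Hellinger distance. We use the following versions of the conditions of [14].

- **(A1)** For $\phi_0\in\{\xi_0,\rho_0\}$, both $K(\phi_0,\phi)$ and $K_2(\phi_0,\phi)$ are $O(\|\phi-\phi_0\|^2)$ as $\phi\to\phi_0$, and are bounded for $\phi$ near $\{\xi_0,\rho_0\}$.
- **(A2)** For some $C,b>0$, $h^2(\phi,\phi')\le C(1+M^b)\|\phi-\phi'\|^2$ whenever $\|\phi\|,\|\phi'\|\le M$.
- **(B1)** For some $c>0$, the ball of radius $r\le1$ about $(\xi_0,\rho_0)$ has $\Pi_0$-mass at least $cr^{2p}$.
- **(B2)** For some $C,b>0$ and all $M>0$, $\Pi_0(\|(\xi,\rho)\|>M)\le CM^{-b}$.
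- **(C)** $h(\xi_0,\rho)+h(\rho_0,\xi)$ is bounded away from zero on $\Theta^*$.

For example, all five hold for Gaussian noise with known variance and a normal prior on the means restricted to $\xi>\rho$. The lower bounds use only (A1) and (B1).

The expected posterior mass of an $\epsilon$-ball is denoted by
$$H_n(\Pi,\gamma_0,\epsilon)=\mathrm E_{\gamma_0}\,\Pi\big(\lambda(\gamma,\gamma_0)\le\epsilon\mid X^{(n)},Y^{(n)}\big).$$
The posterior *contracts at rate $\epsilon_n$ on $\mathcal F$* if $\inf_{\gamma_0\in\mathcal F}H_n(\Pi,\gamma_0,M_n\epsilon_n)\to1$ for every $M_n\to\infty$. We use the same term for priors on general regions. Our $\epsilon_n$ corresponds to $\epsilon_n^2$ in [14]. The symbol $\lesssim$ hides constants that do not depend on $n$.

## 3. Posterior convergence

### 3.1. General theorem

**Theorem 3.1.** *Assume (A1) and (B1). There are constants $C$ and $n_0$, depending only on $d$, $r_0$, $f$, $(\xi_0,\rho_0)$ and $\Pi_0$, with the following property. Let $n\ge n_0$, let $\epsilon\ge(\log n)/n$, and let $\Pi$ be any Gaussian prior. Then there is an affine space $V$ of functions with $\dim V\le Cn\epsilon$ such that, for every $\gamma_0\in\mathcal G$,*
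$$H_n(\Pi,\gamma_0,\epsilon)>\frac{2}{n\epsilon}\quad\Longrightarrow\quad\operatorname{dist}(\gamma_0,V)\le C\epsilon .$$

For $\mathcal F\subset\mathcal G$, define the Kolmogorov width
$$w_N(\mathcal F)=\inf_{\dim V\le N}\ \sup_{\gamma_0\in\mathcal F}\operatorname{dist}(\gamma_0,V),$$
where $V$ runs over affine spaces of measurable functions. Let $w_N^1(\mathcal F)\ge w_N(\mathcal F)$ be the same quantity with the $L_1(\sigma)$ norm in place of $D$.

**Theorem 3.2.** *Let $\mathcal F\subset\mathcal G$ be nonempty.*

*(i) Assume (A1) and (B1), and put $e_n=\inf_N\{w_N(\mathcal F)+N/n\}$. If $ne_n/\log n\to\infty$, then for some $c>0$,*
$$\sup_{\Pi\ \mathrm{Gaussian}}\ \inf_{\gamma_0\in\mathcal F}H_n(\Pi,\gamma_0,ce_n)\to0 .$$

*(ii) Assume all five conditions. Let $N=N_n\ge1$ be such that $\epsilon_n=w^1_N(\mathcal F)+N(\log n)/n\to0$. Then for some sequence of Gaussian priors the posterior contracts at rate $\epsilon_n$ on $\mathcal F$.*

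The two parts match up to a factor $\log n$ whenever the two widths have the same order. We do not claim this for every class. For the rotations of a convex polygon both widths have order $N^{-2}$, by Propositions 6.2 and 6.4.

**Remark 3.3.** The lower bounds use the link between function and region only through (2.1). If $\gamma=e^W$, then (2.1) holds with $D(W-\log\gamma_0)$ and other constants. Hence Theorem 3.1 also holds for log-Gaussian priors, with $\log\gamma_0$ in its conclusion. All our lower bounds concern the posterior distribution, and not point estimators derived from it.

### 3.2. Hierarchical isotropic priors

Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$, with orthonormal basis $(e_{lk})_{k\le N_l}$ in $L_2(\sigma)$. Put $\mathcal P_L=\bigoplus_{l\le L}\mathcal H_l$. A Gaussian prior is *isotropic* if it is the law of
$$\gamma=\mu+\sum_{l\ge0}\sqrt{b_l}\sum_{k\le N_l}Z_{lk}e_{lk},\qquad \mu\in\mathbb R,\quad\sum_lN_lb_l<\infty .\tag{3.1}$$
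For $d=2$ these are the stationary processes on the circle. An *isotropic mixture* is obtained by placing any hyperprior on $(\mu,b_0,b_1,\dots)$. We call it *monotone* if $b_0\ge b_1\ge\cdots$ almost surely.

The SEP prior of [14] is a monotone isotropic mixture, for any hyperprior on its scale, variance and constant mean. So are its truncations at any degree, the heat kernel priors of [7], and series with i.i.d. centred normal coefficients cut after a random degree.

**Theorem 3.4.** *Assume (A1) and (B1). There are constants $C,n_0$, with the same dependence as in Theorem 3.1, such that the following holds. Let $\Pi$ be an isotropic mixture, $\gamma_0\in\mathcal G$, $n\ge n_0$ and $\epsilon\ge(\log n)/n$. If $H_n(\Pi,\gamma_0,\epsilon)>2/(n\epsilon)$, then $\operatorname{dist}(\gamma_0,V)\le C\epsilon$ for some sum $V$ of spaces $\mathcal H_l$ with $\dim V\le Cn\epsilon$. If $\Pi$ is monotone, then $V$ can be taken to be some $\mathcal P_L$.*

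### 3.3. Rate calculation for singular boundaries

Let $d=2$, and let $\Delta_h^k$ denote the $k$th forward difference with step $h$. We say that $\gamma_0$ has a *singularity of order $\beta>0$* if, for some $t_0$ and all small $t$,
$$\gamma_0(t_0+t)=a_+t_+^\beta+a_-t_-^\beta+q(t).\tag{3.2}$$
Here $a_+t_+^\beta+a_-t_-^\beta$ must not be a polynomial, and we require $\int_{-r}^r|\Delta_h^kq|=o(h^{\beta+1})$ as $h\downarrow0$, for some $r\in(0,1)$ and some integer $k>\beta+1$. Let $\mathcal O(\gamma_0)$ be the set of rotations of $\gamma_0$.

**Theorem 3.5.** *Let $d=2$ and assume (A1) and (B1). Let $\gamma_0\in\mathcal G$ have a singularity of order $\beta$, and put $\epsilon_n=n^{-(\beta+1)/(\beta+2)}$. Then for some $c>0$,*
$$\text{(i)}\ \ \sup_{\Pi\ \mathrm{Gaussian}}\ \inf_{\gamma_1\in\mathcal O(\gamma_0)}H_n(\Pi,\gamma_1,c\epsilon_n)\to0,\qquad \text{(ii)}\ \ \sup_{\Pi\ \mathrm{isotropic\ mixture}}H_n(\Pi,\gamma_0,c\epsilon_n)\to0 .$$

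In both parts the prior may be chosen with full knowledge of $\gamma_0$. In part (i) the only unknown feature of the region is its orientation.

**Example 3.6 (Corners).** Suppose that $\gamma_0$ is continuous at $t_0$ and is $C^2$ up to $t_0$ from each side, with different one-sided derivatives. Then (3.2) holds with $\beta=1$ and $k=3$. Indeed, $q'$ is absolutely continuous near $0$, so locally $\|\Delta_h^3q\|_1\le h^2\|\Delta_hq''\|_1=o(h^2)$. The lower bound is $n^{-2/3}$. This covers every convex polygon with radial function in $\mathcal G$, including the triangle of Case B3 in [14].

**Example 3.7 (The reference point).** Let $\gamma_0(t)=1/4+(\sin t)^{1/3}/8$, with the real cube root. The boundary $(8r-2)^3=\sin t$ is a regular analytic curve, tangent to the rays $t=0$ and $t=\pi$. Here (3.2) holds with $\beta=1/3$, $k=2$ and $q\in C^2$, so the lower bound is $n^{-4/7}$.

At both points of tangency the outward normal is $(0,-1)$. If the reference point is moved slightly upwards, all rays cross the boundary transversally and the radial function becomes analytic. Then [14, Theorem 3.7] gives the rate $n^{-1+\eta}$ for every $\eta>0$. An arbitrarily small change of reference point can therefore change the exponent.

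**Theorem 3.8.** *Let $d\ge2$ and assume (A1) and (B1). Let $\gamma_0\in\mathcal G$ be the radial function of a convex polytope. Then for some $c>0$, $H_n(\Pi,\gamma_0,cn^{-2/(d+1)})\to0$ uniformly over monotone isotropic mixtures $\Pi$.*

The exponents $2/3$ and $2/(d+1)$ are attained. Let $\mathcal B_A$ be the set of $\gamma_0\in\mathcal G$ that are absolutely continuous on each great circle, with derivative of total variation at most $A$. For large $A$, it contains all members of $\mathcal G$ that bound convex bodies (Proposition 6.4). If $d=2$ and $\gamma_0\in\mathcal G$ is continuous and piecewise $C^2$, then $\mathcal O(\gamma_0)\subset\mathcal B_A$ for some $A$.

By the *SEP prior* we mean the centred Gaussian process with covariance $\exp\{-4a^2\sin^2((t-t')/2)\}$, where $a$ has a gamma distribution. Let $\Pi_L$ be the prior (3.1) with $\mu=0$, $b_l=1$ for $l\le L$, and $b_l=0$ for $l>L$.

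**Theorem 3.9.** *Assume all five conditions and fix $A$. The posterior contracts on $\mathcal B_A$ at the following rates:*

*(i) $\{(\log n)/n\}^{2/(d+1)}$ for $\Pi_L$ with $L=\lceil(n/\log n)^{1/(d+1)}\rceil$;*

*(ii) $n^{-2/3}$ for $\Pi_L$ with $L=\lceil n^{1/3}\rceil$, if $d=2$ and $\Theta$ is bounded;*

*(iii) $n^{-2/3}(\log n)^{10/3}$ for the SEP prior, if $d=2$.*

By part (ii), the lower bound for convex polygons is exact in order when $\Theta$ is bounded.

### 3.4. SEP priors on the coordinates of a closed curve

For a closed plane curve $\mathbf c$, let $\Gamma(\mathbf c)$ be the set of points of $T$ off the curve about which $\mathbf c$ has nonzero winding number. Priors on parametrized curves have been used to model shapes in [11, 15]. The fact that a smooth parametrization can turn a corner is familiar from the classes of Dudley [8].

**Theorem 3.10.** *Let $d=2$ and assume all five conditions. Let the prior be the law of $\Gamma((W_1,W_2))$, where $W_1,W_2$ are independent draws from the SEP prior. Let $\Gamma_0\subset T$ be the interior of a Jordan curve, with $\lambda(\Gamma_0)<1$.*

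*(i) Suppose that the curve consists of finitely many arcs, each with a one-to-one parametrization on $[0,1]$ of Hölder smoothness $\alpha\ge1$. Then the posterior contracts at $\Gamma_0$ at rate $n^{-\alpha/(\alpha+1)}(\log n)^4$.*

*(ii) If $\Gamma_0$ is a polygon, the posterior contracts at $\Gamma_0$ at rate $(\log n)^5/n$.*

This prior does not depend on $n$, $\alpha$ or the number of corners, and it needs no reference point. Its curves are closed, but they may intersect themselves.

## 4. Properties of Gaussian priors

For a prior $\Pi$, a function $x$ and $m>0$, define a tilted prior and its risk by
$$dQ_x(\gamma)\propto e^{-mD(\gamma-x)}\,d\Pi(\gamma),\qquad R_m(\Pi,x)=\int D(\gamma-x)\,dQ_x(\gamma).$$
The first lemma removes the data from the problem. It is a variational form of the prior mass comparison used in [6, 9].

**Lemma 4.1.** *Assume (A1) and (B1). There are constants $\kappa,C_2,n_0$ such that the following holds for every prior $\Pi$, every $\gamma_0\in\mathcal G$, $n\ge n_0$ and $\epsilon\ge(\log n)/n$. If $H_n(\Pi,\gamma_0,\epsilon)>2/(n\epsilon)$, then $R_{\kappa n}(\Pi,\gamma_0)\le C_2\epsilon$.*

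A small tilted risk at a single function constrains the whole process. The next lemma says that a few linear functionals then nearly determine the process at most points.

**Lemma 4.2.** *Let $\Pi$ be the Gaussian prior (2.2), and suppose that $R_m(\Pi,x)\le\delta$ for some $x$. Then there is a subspace $E_1\subset\ell_2$ with $\dim E_1\le4m\delta$ such that $s(\omega)=\inf_{y\in E_1}\|\psi(\omega)-y\|$ satisfies $\int\min(s,1)\,d\sigma\le15\delta$.*

Call $\gamma=W'+W''$ an *$\eta$-splitting over $V$* if $W'$ and $W''$ are independent, $W'$ takes values in $V$, and
$$\mathrm E\,e^{2mD(W'')}\le e^{2m\eta}.$$

**Lemma 4.3.** *Under the hypotheses of Lemma 4.2, $\Pi$ has a $30\delta$-splitting over an affine space of dimension at most $19m\delta$.*

**Lemma 4.4.** *Under the hypotheses of Lemma 4.2, let $\Pi$ be isotropic and $0<\delta\le1/30$. Let $V$ be the sum of $\mathcal H_0$ and all $\mathcal H_l$ with $b_l>\delta/m$. Then $\dim V\le1+916m\delta$, and $\Pi$ has a $32\delta$-splitting over $V$.*

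The component $W''$ stays small under every tilt, which gives the following bound.

**Lemma 4.5.** *If $\Pi$ has an $\eta$-splitting over $V$, then $\operatorname{dist}(x,V)\le R_m(\Pi,x)+3\eta$ for every $x$.*

For the upper bounds we need two estimates of the kind proved in [14, Section 4].

**Lemma 4.6.** *Let $W$ follow the SEP prior, and let $n$ be large.*

*(i) If $1\le L\le n$, $u\in\mathcal P_L$ and $\|u\|_2\le1$, then $-\log\mathrm P(\|W-u\|_\infty\le1/n)\lesssim L(\log n)^2$.*

*(ii) If $1\le R\le n$, there is a set $\Sigma$ of $O(n^3)$-Lipschitz functions with $\mathrm P(W\notin\Sigma)\le Ce^{-cR}$ and $\log N(n^{-5},\Sigma,\|\cdot\|_\infty)\lesssim R(\log n)^2$.*

Here $N(\cdot,\cdot,\cdot)$ denotes a covering number.

## 5. Proofs

Write $\theta=(\xi,\rho,\Gamma)$, and let $\ell(\theta)$ be the log-likelihood of $\theta_0$ minus that of $\theta$. Let $U_n$ be the ball of radius $n^{-1/2}$ about $(\xi_0,\rho_0)$, so that $\Pi_0(U_n)\gtrsim n^{-p}$. Divide $T$ into the four parts determined by $\Gamma$ and $\Gamma_0$. Independence and (A1) give, for large $n$,
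$$\max\{\mathrm E\,\ell(\theta),\operatorname{Var}\ell(\theta)\}\lesssim1+n\lambda(\Gamma\triangle\Gamma_0),\qquad(\xi,\rho)\in U_n.\tag{5.1}$$

### 5.1. Lower bounds

**Proof of Theorem 3.1.** Put $m=\kappa n$ and $\delta=C_2\epsilon$. Let $\mathcal A$ be the set of $\gamma_0\in\mathcal G$ with $H_n(\Pi,\gamma_0,\epsilon)>2/(n\epsilon)$. We may assume that $\mathcal A$ is nonempty. By Lemma 4.1, $R_m(\Pi,\gamma_0)\le\delta$ on $\mathcal A$. Lemma 4.3, applied to one element of $\mathcal A$, gives a $30\delta$-splitting over a space $V$ with $\dim V\le19\kappa C_2n\epsilon$. By Lemma 4.5, every element of $\mathcal A$ is within $91\delta$ of $V$. ∎

**Proof of Theorem 3.2(i).** Take $\epsilon=e_n/(3C)$ in Theorem 3.1. If $H_n>2/(n\epsilon)$ on all of $\mathcal F$, then $e_n\le2C\epsilon$, which is false. Hence the infimum is at most $2/(n\epsilon)$, which tends to zero. ∎

**Proof of Theorem 3.4.** With $m$ and $\delta$ as above, Lemma 4.1 gives $R_m(\Pi,\gamma_0)\le\delta$. This risk is an average of the risks $R_m(\Pi^a,\gamma_0)$ of the Gaussian components $\Pi^a$. The weight has density proportional to $\int e^{-mD(\gamma-\gamma_0)}d\Pi^a$ with respect to the hyperprior. Hence some component has risk at most $\delta$, and it can be chosen monotone if $\Pi$ is.

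If $\delta\le1/30$, Lemmas 4.4 and 4.5 give $\operatorname{dist}(\gamma_0,V)\le97\delta$ with the required dimension. For a monotone component, this $V$ is some $\mathcal P_L$. If $\delta>1/30$, take $V=\mathcal H_0$ and use $D\le1$. ∎

**Proof of Theorem 3.5.** Let $\epsilon=c\epsilon_n$. Suppose that $H_n>2/(n\epsilon)$ at every rotation in case (i), or at $\gamma_0$ in case (ii). Then $w_N(\mathcal O(\gamma_0))\le C\epsilon$ for some $N\le Cn\epsilon$. In case (i) this is Theorem 3.1. In case (ii) it follows from Theorem 3.4, because $V$ is rotation invariant. Proposition 6.2 now gives $\epsilon\gtrsim(n\epsilon)^{-\beta-1}$ for large $n$, with a constant independent of $c$. This is false for small $c$. ∎

**Proof of Theorem 3.8.** Let $\epsilon=cn^{-2/(d+1)}$ and suppose that $H_n>2/(n\epsilon)$. Since $\dim\mathcal P_L\asymp(L+1)^{d-1}$, Theorem 3.4 and Proposition 6.3 give $\epsilon\gtrsim(n\epsilon)^{-2/(d-1)}$. This is false for small $c$. ∎

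### 5.2. Upper bounds

Let $d_n^2$ be the average squared Hellinger distance between the laws of the pairs $(X_i,Y_i)$. Let $B_n(\epsilon)$ be the set of $\theta$ for which the mean and variance of $\ell(\theta)$ are at most $n\epsilon$. We use two results of Ghosal and van der Vaart [9, Lemma 1, and Theorem 1 with Lemma 2]. In both, $\Pi$ is the joint prior, $\epsilon\to0$ and $n\epsilon\to\infty$.

**(a)** If $\Pi(\Theta_n^c)=o\{e^{-2n\epsilon}\Pi(B_n(\epsilon))\}$, then the expected posterior mass of $\Theta_n^c$ tends to zero.

**(b)** Put $\Theta_n(r)=\{\theta\in\Theta_n:d_n(\theta,\theta_0)\le r\}$. Suppose that, for all $r>\sqrt\epsilon$ and $j\ge1$,
$$\log N(r/36,\Theta_n(r),d_n)\le n\epsilon,\qquad \Pi(\Theta_n(2j\sqrt\epsilon))\le e^{n\epsilon j^2/4}\,\Pi(B_n(\epsilon)).$$
Then the expected posterior mass of $\{\theta\in\Theta_n:d_n^2(\theta,\theta_0)\ge M_n\epsilon\}$ tends to zero for every $M_n\to\infty$.

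The estimates behind these results are nonasymptotic. Thus $\theta_0$ may depend on $n$, which gives uniformity over classes. We also use
$$d_n^2(\theta,\theta')\le h^2(\xi,\xi')+h^2(\rho,\rho')+2\lambda(\Gamma\triangle\Gamma'),\qquad\lambda(\Gamma\triangle\Gamma_0)\lesssim d_n^2(\theta,\theta_0).\tag{5.2}$$
The first inequality is immediate. The second holds under (C) when $\lambda(\Gamma_0)$ is bounded away from $0$ and $1$. It is derived in the proof of [14, Theorem 3.1], by an argument that does not use the shape of the regions.

**Lemma 5.1.** *Assume all five conditions, and let $\lambda(\Gamma_0)$ be bounded away from $0$ and $1$. Let $(\log n)/n\le\underline\epsilon\le\bar\epsilon\to0$. Suppose that $-\log\Pi(\lambda(\Gamma\triangle\Gamma_0)\le C\underline\epsilon)\le Cn\underline\epsilon$ for some $C$. Suppose also that for every $M>0$ there are classes of regions $\Sigma_n$ with*
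$$\Pi(\Sigma_n^c)\le e^{-Mn\underline\epsilon},\qquad\log N(1/n,\Sigma_n,\lambda)\lesssim n\bar\epsilon .$$
*Then the posterior contracts at rate $\bar\epsilon$.*

*Proof.* By (5.1) and (B1), $\Pi(B_n(C'\underline\epsilon))\ge e^{-C'n\underline\epsilon}$ for some $C'$. Take $\Theta_n=\{\|(\xi,\rho)\|\le e^{Mn\underline\epsilon}\}\times\Sigma_n$. For large $M$, (B2) shows that (a) applies with $\epsilon=C'\underline\epsilon$. By (A2) and (5.2), $\log N(\sqrt{\bar\epsilon}/36,\Theta_n,d_n)\lesssim n\bar\epsilon$. Hence (b) applies with $\epsilon$ a large multiple of $\bar\epsilon$, and (5.2) gives the conclusion. ∎

**Proof of Theorem 3.2(ii).** Take an affine space $V\subset L_1$ of dimension at most $N$ that approximates $\mathcal F$ within $w_N^1+1/n$. Let $\mu\in V$ approximate one member of $\mathcal F$. By Auerbach's lemma, $V-\mu$ has a basis $(v_j)$ with $\|v_j\|_1=1$ and $\max_j|z_j|\le\|\sum_jz_jv_j\|_1$. All the approximants therefore have coefficients bounded by $2$ for large $n$.

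Use the prior $\mu+\sum_jZ_jv_j$. With probability at least $(c/n)^N$, each $Z_j$ is within $1/n$ of the coefficient of a given approximant. By (2.1), the prior mass condition of Lemma 5.1 holds with $\underline\epsilon=\epsilon_n$. The set $\{\max_j|Z_j|\le n\}$ has entropy $O(N\log n)$ at radius $1/n$, and its complement has mass at most $2Ne^{-n^2/2}$. So we may take $\bar\epsilon=\epsilon_n$. ∎

**Proof of Theorem 3.9.** Let $u\in\mathcal P_L$ be the approximant of Proposition 6.4, so that $\|u\|_\infty\le1$ and $\|u-\gamma_0\|_1\lesssim L^{-2}$.

(i) The orthonormal harmonics have $L_1$ norm at most one, and the coefficients of $u$ are bounded by one. The preceding proof therefore applies to $\Pi_L$ and gives the rate $L^{-2}+L^{d-1}(\log n)/n$.

(ii) By the bound just obtained, the posterior concentrates on $\Theta_n=\{\theta:\gamma\in\mathcal P_L,\ \lambda(\gamma,\gamma_0)\le n^{-1/2}\}$. Put $N=2L+1$ and $v=\gamma-u$. Each Fourier coefficient of $v$ is bounded by $\|v\|_1$, so
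$$\|v\|_\infty\le N\|v\|_1\le2N\max(1,\|v\|_\infty)\,D(v).$$
On $\Theta_n$ we have $ND(v)\to0$, which forces $\|v\|_\infty\le1$. Hence on $\Theta_n$,
$$\|\gamma\|_2\le2,\qquad\|\gamma-u\|_1\le2D(v)\lesssim d_n^2(\theta,\theta_0)+n^{-2/3}.$$

Let $\epsilon=Mn^{-2/3}$ with $M\ge1$, and let $r>\sqrt\epsilon$. The functions in $\Theta_n(r)$ lie in an $N$-dimensional $L_1$ ball of radius $O(r^2)$. Since $\Theta$ is bounded, (A2) and (5.2) bound the entropy in (b) by $C(N+\log n)$, with $C$ independent of $M$.

For large $M$, the set $B_n(\epsilon)$ contains $U_n\times\{\|\gamma-u\|_1\le n^{-2/3}\}$, which is a subset of $\Theta_n$. The prior density of the coefficients varies by a factor at most $e^2$ on $\{\|\gamma\|_2\le2\}$. Comparing volumes gives
$$\Pi(\Theta_n(2j\sqrt\epsilon))/\Pi(B_n(\epsilon))\lesssim n^p(CMj^2)^N .$$
Since $n\epsilon=Mn^{1/3}$, both conditions in (b) hold for large $M$.

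(iii) Take $L=\lceil\{n/(\log n)^2\}^{1/3}\rceil$ and $\underline\epsilon=L(\log n)^2/n\asymp L^{-2}$. Apply Lemma 4.6 with $R$ a large multiple of $n\underline\epsilon$. It verifies the hypotheses of Lemma 5.1 with $\bar\epsilon=\underline\epsilon(\log n)^2$. ∎

**Proof of Theorem 3.10.** Suppose that $\mathbf c$ has finite length and $\|\mathbf c-\mathbf c'\|_\infty\le\eta$. The straight-line homotopy shows that the winding numbers agree outside the $\eta$-neighbourhood of $\mathbf c$. Hence
$$\lambda(\Gamma(\mathbf c)\triangle\Gamma(\mathbf c'))\lesssim\eta\,(\operatorname{length}(\mathbf c)+\eta).\tag{5.3}$$
By (5.3), the regions generated by $\Sigma\times\Sigma$ in Lemma 4.6(ii) have entropy $O(R(\log n)^2)$ at radius $1/n$.

Put $\underline\epsilon=L(\log n)^2/n$, and suppose that $\underline\epsilon(\log n)^2\to0$. Suppose also that a curve with coordinates in $\mathcal P_L$ is uniformly within $O(\underline\epsilon)$ of a parametrization that traverses $\partial\Gamma_0$ once. Then (5.3) and Lemmas 4.6 and 5.1 give the rate $L(\log n)^4/n$. It remains to choose $L$.

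(i) Compose the parametrization of each arc with a smooth increasing bijection of $[0,1]$ whose derivatives of all positive orders vanish at both ends. The pieces join to an $\alpha$-smooth periodic parametrization. By Jackson's theorem, it has trigonometric approximants of degree $L$ with uniform error $O(L^{-\alpha})$. Take $L=\lceil n^{1/(\alpha+1)}\rceil$.

(ii) By Proposition 6.5, we may take $L=\lceil C\log n\rceil$ for a large constant $C$. ∎

### 5.3. The lemmas of Section 4

**Proof of Lemma 4.1.** By (5.1) and (2.1), there is $A\ge1$ such that the mean and variance of $\ell(\theta)$ are at most $A\{1+nD(\gamma-\gamma_0)\}$ whenever $(\xi,\rho)\in U_n$. Put $\kappa=2A+1$, $m=\kappa n$, $Q=Q_{\gamma_0}$ and $R=R_m(\Pi,\gamma_0)$.

Let $\Lambda$ be the average of $\ell(\theta)$ under $\Pi_0(\cdot\mid U_n)\times Q$. By Jensen's inequality, its mean and variance are at most $A(1+nR)\le An(\epsilon+R)$. By Chebyshev's inequality,
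$$\mathrm P\{\Lambda>2An(\epsilon+R)\}\le1/(n\epsilon).$$

Let $B=\{\gamma:\lambda(\gamma,\gamma_0)\le\epsilon\}$, which has positive prior mass by hypothesis. Put $z=\int e^{-mD(\gamma-\gamma_0)}d\Pi$. Then $z\ge\Pi(B)e^{-m\epsilon/c_1}$ by (2.1). Since $d\Pi=ze^{mD(\gamma-\gamma_0)}dQ$, Jensen's inequality gives
$$\iint e^{-\ell(\theta)}\,d\Pi_0\,d\Pi\ \ge\ \Pi_0(U_n)\,z\,e^{mR-\Lambda}.$$
The same integral restricted to $B$ has expectation at most $\Pi(B)$. Also $\Pi_0(U_n)\ge e^{-(p+1)n\epsilon}$ for large $n$. Therefore
$$H_n(\Pi,\gamma_0,\epsilon)\le\frac1{n\epsilon}+e^{-nR+C'n\epsilon},\qquad C'=2A+\kappa/c_1+p+1 .$$
If the left side exceeds $2/(n\epsilon)$, the exponential exceeds $1/(n\epsilon)\ge e^{-n\epsilon}$. Thus $R\le(C'+1)\epsilon$. ∎

**Proof of Lemma 4.2.** *Step 1: A mixture of conjugate posteriors.* Let $\nu$ be the law of $1/Z_1^2$. The Laplace density is a scale mixture of normal densities [3], in the form $\int e^{-\tau t^2/2}\nu(d\tau)=e^{-|t|}$. Differentiation gives
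$$\int\tau t^2e^{-\tau t^2/2}\,\nu(d\tau)=|t|e^{-|t|}\le1-e^{-|t|}.\tag{5.4}$$

Let $\mathcal X=\{(\omega_j,\tau_j)\}$ be a Poisson process with finite intensity measure $m\,\sigma\times\nu$, independent of $Z$. Put $g=\gamma-x$. The Laplace functional of $\mathcal X$ gives
$$\mathrm E\Big[\exp\Big\{-\tfrac12\sum_j\tau_jg(\omega_j)^2\Big\}\,\Big|\,Z\Big]=e^{-mD(g)} .$$
Reweight the law of $(Z,\mathcal X)$ by the exponential on the left and normalize. The resulting law $\mathbb Q$ has three properties.

- The marginal law of $\gamma$ is $Q_x$.
- Given $Z$, the process $\mathcal X$ is Poisson with intensity $me^{-\tau g(\omega)^2/2}\sigma(d\omega)\nu(d\tau)$.
- Given $\mathcal X$, the process $\gamma$ is a Gaussian regression posterior. Its variance at $\omega$ is
$$v(\omega)^2=\langle\psi(\omega),(I+S)^{-1}\psi(\omega)\rangle,\qquad S=\sum_j\tau_j\,\psi(\omega_j)\otimes\psi(\omega_j).$$

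*Step 2: Two moment bounds.* We have
$$\operatorname{tr}\{S(I+S)^{-1}\}=\sum_j\tau_jv(\omega_j)^2\le\mathrm E_{\mathbb Q}\Big[\sum_j\tau_jg(\omega_j)^2\,\Big|\,\mathcal X\Big].$$
Take expectations, and evaluate the right side by conditioning on $Z$ instead. By (5.4),
$$\mathrm E_{\mathbb Q}\operatorname{tr}\{S(I+S)^{-1}\}\le m\,\mathrm E_{\mathbb Q}D(g)\le m\delta.\tag{5.5}$$

A normal variable $\zeta$ with standard deviation $v$ and any mean has $\mathrm P(|\zeta|<v/2)\le(2\pi)^{-1/2}<0.4$. Hence $\mathrm E(1-e^{-|\zeta|})\ge0.6(1-e^{-v/2})\ge\min(v,1)/5$. Applying this to $g(\omega)$ given $\mathcal X$ yields
$$\mathrm E_{\mathbb Q}\int\min(v,1)\,d\sigma\le5\delta.\tag{5.6}$$

*Step 3: Choice of the subspace.* Divide (5.5) by $m$ and (5.6) by $5$, and add. It follows that some realization of $\mathcal X$ has both $\operatorname{tr}\{S(I+S)^{-1}\}\le2m\delta$ and $\int\min(v,1)\,d\sigma\le10\delta$. Fix this realization.

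Let $E_1$ be spanned by the eigenvectors of $S$ with eigenvalue greater than one. Each contributes at least $1/2$ to the trace, so $\dim E_1\le4m\delta$. The operator $(I+S)^{-1}$ dominates half the projection onto $E_1^\perp$. Thus $s\le\sqrt2\,v$, and $10\sqrt2<15$. ∎

**Proof of Lemma 4.3.** We use a change of density in the spirit of Lewis [13]. Let $\psi_1(\omega)$ be the projection of $\psi(\omega)$ onto $E_1^\perp$, so that $\|\psi_1\|=s$. Put $G=\{0<s\le1\}$ and
$$S_1=\int_G\frac{\psi_1\otimes\psi_1}{s}\,d\sigma,\qquad\operatorname{tr}S_1=\int_Gs\,d\sigma\le15\delta .$$
Let $E_2\subset E_1^\perp$ be spanned by the eigenvectors of $S_1$ with eigenvalue greater than $1/m$. Then $\dim E_2\le15m\delta$. Let $P$ be the projection onto $(E_1\oplus E_2)^\perp$, and set
$$W'=\mu+Z((I-P)\psi),\qquad W''=Z(P\psi).$$
These processes are independent, and $W'$ lies in an affine space of dimension at most $19m\delta$.

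Since $\|P\psi\|\le s$, we have
$$D(W'')\le F(Z):=\sigma(s>1)+\int_G|Z(P\psi)|\,d\sigma,\qquad\mathrm EF\le\int\min(s,1)\,d\sigma\le15\delta .$$
For $y\in\ell_2$ we have $\langle P\psi,y\rangle=\langle\psi_1,Py\rangle$. By the Cauchy–Schwarz inequality,
$$\int_G|\langle P\psi,y\rangle|\,d\sigma\le\Big(\int_Gs\,d\sigma\Big)^{1/2}\langle S_1Py,Py\rangle^{1/2}\le(15\delta/m)^{1/2}\|y\| .$$
So $F$ is Lipschitz with constant $(15\delta/m)^{1/2}$.

Gaussian concentration [4, Theorem 5.5] states that $\mathrm Ee^{t(F-\mathrm EF)}\le e^{t^2\operatorname{Lip}(F)^2/2}$ for a Lipschitz function of a standard normal vector. Taking $t=2m$ gives $\mathrm Ee^{2mD(W'')}\le e^{60m\delta}$. In infinite dimension, apply the inequality to $F(Z_1,\dots,Z_k,0,\dots)$, which satisfies the same bounds, and use Fatou's lemma. ∎

**Proof of Lemma 4.4.** Here $\psi=(\sqrt{b_l}\,e_{lk})_{l,k}$. Put $\tilde b_l=\min(b_l,\delta/m)$ and $\tilde\psi=(\tilde b_l^{1/2}e_{lk})_{l,k}$. Then $\tilde\psi=J\psi$ for a diagonal contraction $J$. The addition formula $\sum_ke_{lk}^2=N_l$ shows that $\|\tilde\psi(\omega)\|^2=\sum_lN_l\tilde b_l$ for every $\omega$.

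Let $P$ be the projection onto $JE_1$. Since $J$ is a contraction,
$$\sum_lN_l\tilde b_l\le\|P\tilde\psi(\omega)\|^2+s(\omega)^2\qquad\text{for every }\omega .$$
The coordinates of $\tilde\psi$ are orthogonal in $L_2(\sigma)$, with squared norms at most $\delta/m$. Hence $\int\|P\tilde\psi\|^2d\sigma\le(\delta/m)\dim E_1\le4\delta^2$. By Markov's inequality, $\sigma(\|P\tilde\psi\|^2>16\delta^2)\le1/4$ and $\sigma(s>30\delta)\le1/2$. Choosing $\omega$ outside both sets gives
$$\sum_lN_l\tilde b_l\le916\delta^2 .$$
This proves the bound on $\dim V$.

Let $W''$ be the part of the series (3.1) with $b_l\le\delta/m$, and put $W'=\gamma-W''$. Then $D(W'')\le\|W''\|_2$. This norm has mean at most $31\delta$ and is $(\delta/m)^{1/2}$-Lipschitz in $Z$. Gaussian concentration gives $\mathrm Ee^{2mD(W'')}\le e^{64m\delta}$. ∎

**Proof of Lemma 4.5.** Regard $Q_x$ as a reweighting of the law of $(W',W'')$. Subadditivity gives $|D(\gamma-x)-D(W'-x)|\le D(W'')$. By independence,
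$$\mathrm E_{Q_x}e^{mD(W'')}\le\frac{\mathrm Ee^{-mD(W'-x)}\ \mathrm Ee^{2mD(W'')}}{\mathrm Ee^{-mD(W'-x)}\ \mathrm Ee^{-mD(W'')}}\le e^{3m\eta}.$$
The last step uses $\mathrm ED(W'')\le\eta$ and $\mathrm Ee^{-mD(W'')}\ge e^{-m\eta}$, both of which follow from Jensen's inequality. One more application gives $\mathrm E_{Q_x}D(W'')\le3\eta$. Therefore
$$\operatorname{dist}(x,V)\le\mathrm E_{Q_x}D(W'-x)\le R_m(\Pi,x)+3\eta .\qquad∎$$

**Proof of Lemma 4.6.** By [14, Lemma 4.2], $W=\sum_{k\in\mathbb Z}\sqrt{v_k}\,Z_ke_k$. Here $(e_k)$ is the real orthonormal Fourier basis, $v_k=e^{-2a^2}I_{|k|}(2a^2)$, and $I_k$ is the modified Bessel function.

We need two bounds on $v_k$. The generating function $\sum_kv_ke^{tk}=\exp\{2a^2(\cosh t-1)\}$, at $t=0$ and $t=\pm1/R$, gives
$$v_k\le\min(1,e^{2-|k|/R})\qquad(a\le R,\ R\ge1).\tag{5.7}$$
By [14, Propositions 8.1 and 8.2], $v_k$ is positive and decreasing in $|k|$, and $a\,v_{\lceil a\rceil}$ has a positive limit as $a\to\infty$. Hence $v_k\gtrsim1/L$ when $|k|\le L\le a\le2L$.

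Let $1\le R\le2n$ and $M=\lceil C_3R\log n\rceil$, where $C_3$ is a large absolute constant. Suppose that $a\le R$ and $|Z_k|\le\sqrt R+|k|$ for all $|k|>M$. Then (5.7) shows that the terms with $|k|>M$ contribute at most $n^{-6}$ in uniform norm.

(ii) Let $\Sigma$ consist of the paths with $a\le R$ and $|Z_k|\le\sqrt R+|k|$ for all $k$. Its complement has probability at most $\mathrm P(a>R)+2\sum_ke^{-R/2-k^2/2}\le Ce^{-cR}$. By (5.7), its members have derivative $O(R^3)$. Their first $2M+1$ coefficients are $O(n^2)$. Discretizing these coefficients gives entropy $O(M\log n)$.

(i) Take $R=2L$. The event $L\le a\le2L$ has probability at least $e^{-CL}$. The condition on the $Z_k$ with $|k|>M$ has probability at least $1/2$. It then suffices that $|\sqrt{v_k}Z_k-u_k|\le n^{-3}$ for all $|k|\le M$, where $u_k$ are the coefficients of $u$.

For $|k|\le L$, this event has probability at least $cn^{-3}e^{-CLu_k^2}$. For $L<|k|\le M$ we have $u_k=0$, and the probability is at least $cn^{-3}$. Since $\sum_k u_k^2\le1$, the product is at least $e^{-CM\log n}$. ∎

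## 6. Approximation of singular boundaries

The distance $D$ allows arbitrarily large errors on small sets. Lower bounds for $w_N$ are therefore related to matrix rigidity; see [16] for this connection. We use the following variant of the diagonal dominance criterion.

**Proposition 6.1.** *Every real square matrix $E$ satisfies $\dim\ker(I+E)\le\sum_{i,j}\min(|E_{ij}|,1)$.*

*Proof.* Write $E=E'+E''$, where $E''$ contains the entries of modulus greater than one, say $k$ of them. Then $F=\ker(I+E)\cap\ker E''$ has dimension at least $\dim\ker(I+E)-k$. The orthogonal projection $P$ onto $F$ satisfies $E'P=-P$ and $|P_{ij}|\le1$. Hence $\dim F=-\operatorname{tr}(E'P)\le\sum_{i,j}|E'_{ij}|$. ∎

**Proposition 6.2.** *If $d=2$ and $\gamma_0$ has a singularity of order $\beta$, then $w_N(\mathcal O(\gamma_0))\ge c(N+1)^{-\beta-1}$ for some $c>0$ and all $N\ge0$.*

*Proof.* Since $w_N$ is nonincreasing, it suffices to treat large $N$. Take $t_0=0$ in (3.2), and put $b=\Delta_1^k(a_+t_+^\beta+a_-t_-^\beta)$. This function is continuous and is $O(|t|^{\beta-k})$ at infinity, so it is bounded and integrable. It is not identically zero. Otherwise, by homogeneity, all $k$th differences of $a_+t_+^\beta+a_-t_-^\beta$ would vanish, and that function would be a polynomial.

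Choose $M$ such that $B=\int_{-M}^M|b|>0$ and $\int_{|t|>M}|b|\le B/16$. Put
$$J=2N,\qquad h=\frac{r}{2MJ},\qquad t_j=2Mhj,\qquad b_h(t)=h^\beta b(t/h).$$
On $[-r,r]$ we have $\Delta_h^k\gamma_0=b_h+\Delta_h^kq$. For large $N$, $\|b_h\|_\infty\le1$ and $\int_{-r}^r|\Delta_h^kq|\le Bh^{\beta+1}/16$.

Put $\epsilon=Bh^{\beta+1}/(32\pi2^k)$. Suppose that an affine space $V$ of dimension at most $N$ is at distance less than $\epsilon$ from every rotation of $\gamma_0$. The coefficients of $\Delta_h^k$ are integers with sum zero and absolute sum $2^k$. By subadditivity, there are $v_1,\dots,v_J$ in the linear space $V-V$ with
$$D\big(\Delta_h^k\gamma_0(\cdot-t_j)-v_j\big)\le2^k\epsilon .$$

For $|t|\le Mh$, define a $J\times J$ matrix $E(t)$ by
$$\big(v_j(t+t_i)\big)_{i,j}=b_h(t)I+E(t).$$
The left side has rank at most $N$. For fixed $j$, the points $t+t_i-t_j$ run through nonoverlapping subintervals of $[-r,r]$, and the interval with $i=j$ is $[-Mh,Mh]$. Therefore
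$$\int_{-Mh}^{Mh}\sum_{i,j}\min(|E_{ij}(t)|,1)\,dt\le J\Big\{4\pi2^k\epsilon+\frac{2Bh^{\beta+1}}{16}\Big\}=\frac J4\int_{-Mh}^{Mh}|b_h(t)|\,dt .$$

So there is a $t$ with $b_h(t)\ne0$ and $\sum_{i,j}\min(|E_{ij}(t)|,1)\le J|b_h(t)|/4$. Since $|b_h(t)|\le1$, it follows that $\sum_{i,j}\min(|E_{ij}(t)/b_h(t)|,1)\le J/4$. By Proposition 6.1, the rank is at least $3J/4>N$. This is a contradiction, so $w_N\ge\epsilon\asymp N^{-\beta-1}$. ∎

**Proposition 6.3.** *If $\gamma_0\in\mathcal G$ is the radial function of a convex polytope, then $\operatorname{dist}(\gamma_0,\mathcal P_L)\ge c(L+1)^{-2}$ for some $c>0$ and all $L\ge0$.*

*Proof.* Take any sequence $v_L\in\mathcal P_L$. On a great circle $\mathcal C$, the function $\gamma_0$ is the radial function of a convex polygon, and $v_L$ is a trigonometric polynomial of degree at most $L$. These polynomials form a rotation invariant space of dimension $2L+1$. Let $D_{\mathcal C}$ denote $D$ computed on $\mathcal C$. Proposition 6.2 and Example 3.6 give
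$$\liminf_{L\to\infty}L^2D_{\mathcal C}(\gamma_0-v_L)>0 .$$
Since $D$ is the average of $D_{\mathcal C}$ over great circles, Fatou's lemma gives $\liminf L^2D(\gamma_0-v_L)>0$. Choose $v_L$ within $L^{-3}$ of optimal. Monotonicity in $L$ then covers small $L$. ∎

**Proposition 6.4.** *For $\gamma_0\in\mathcal B_A$ and $L\ge1$, there is $u\in\mathcal P_L$ with $\|u\|_\infty\le1/2$ and $\|u-\gamma_0\|_1\le C(d)AL^{-2}$. Moreover, for some $A=A(r_0)$, the class $\mathcal B_A$ contains every member of $\mathcal G$ that bounds a convex body.*

*Proof.* We use Jackson's kernel. Put $M=\lfloor L/d\rfloor+1$, and let $t\in[0,\pi]$ have density proportional to $\{\sin(Mt/2)/\sin(t/2)\}^{2d}\sin^{d-2}t$. The ratio in braces is $O(\min(M,1/t))$, and it has order $M$ for $t\le1/M$. Hence $\mathrm Et^2\lesssim L^{-2}$.

Let $\zeta$ be a uniform unit vector orthogonal to $\omega$, and put $u(\omega)=\mathrm E\gamma_0(\omega\cos t+\zeta\sin t)$. This is the convolution of $\gamma_0$ with a nonnegative polynomial kernel of degree $d(M-1)\le L$. So $u\in\mathcal P_L$ and $\|u\|_\infty\le1/2$. On each great circle,
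$$\int|\gamma_0(s+t)-2\gamma_0(s)+\gamma_0(s-t)|\,ds\le At^2 .$$
Using the symmetry $\zeta\mapsto-\zeta$ and averaging over great circles gives the first claim.

For a convex body, $g=1/\gamma_0$ is the restriction of a convex, positively homogeneous function. On each great circle, $g''+g$ is therefore a nonnegative measure, of mass $\int g\le2\pi/r_0$. Thus $g'$ has total variation at most $4\pi/r_0$, and it is bounded by the same number. Since $g\ge2$, the total variation of $\gamma_0'=-g'/g^2$ is bounded in terms of $r_0$. ∎

The last result shows why a free parametrization helps. That reparametrization can greatly accelerate polynomial approximation is known from Sendov's parametric approximation; see [18]. For polygons, the de la Vallée Poussin kernel gives a short construction.

**Proposition 6.5.** *Let $\Gamma_0\subset T$ be a polygon with $q$ vertices. For every $L\ge1$, there are a parametrization $\mathbf c_L$ that traverses $\partial\Gamma_0$ once and a curve $\mathbf u_L$ in $T$ with coordinates in $\mathcal P_L$ such that*
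$$\|\mathbf u_L-\mathbf c_L\|_\infty\le C\sqrt L\,\cos^{2L}\{\pi/(2q)\}.$$

*Proof.* Let $\mathbf s$ be the periodic step function equal to the $j$th vertex $P_j$ on $[2\pi j/q,2\pi(j+1)/q)$. Let $k_L$ be the probability density on $[-\pi,\pi]$ proportional to $\cos^{2L}(t/2)$. Let $\tilde k_L$ be this density conditioned on $|t|\le\pi/q$, with distribution function $F$. Put $\mathbf u_L=\mathbf s*k_L$ and $\mathbf c_L=\mathbf s*\tilde k_L$.

The curve $\mathbf u_L$ has degree at most $L$ and lies in $T$. For $|t|\le\pi/q$,
$$\mathbf c_L(2\pi j/q+t)=\{1-F(t)\}P_{j-1}+F(t)P_j ,$$
so $\mathbf c_L$ runs once along each edge. Finally, $\|\mathbf u_L-\mathbf c_L\|_\infty\le\sqrt2\int_{|t|>\pi/q}k_L$. The bound follows because $\int_{-\pi}^\pi\cos^{2L}(t/2)\,dt\gtrsim L^{-1/2}$. ∎
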